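# The Size of Optimal Horn Clause Programs in Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jappy, Nock and Gascuel adapted robust learning to Inductive Logic Programming by allowing the learner time polynomial in two sizes: the size $n$ of the largest example, and the size $n_{opt}$ of the smallest optimal hypothesis. We ask how large the second can be in terms of the first. For programs of $k$ function-free non recursive Horn clauses, over any fixed vocabulary of maximum arity $r\ge2$, we show that the worst case is $\exp\big(n^{(r-1+o(1))n}\big)$. This size may be needed merely to do slightly better than guessing. It remains doubly exponential when the target is a fixed program of $k+1$ clauses. The same construction shows that the smallest clause consistent with a sample of total size $S$ has worst-case size $\exp\big((r-1+o(1))\,S(\ln\ln S)^2/\ln S\big)$. It also shows, with no complexity assumption, that robust learning is impossible unless the learner is given a bound on $n_{opt}$.

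## 1 INTRODUCTION AND MOTIVATION

Inductive Logic Programming (ILP) builds Horn clause definitions from examples described by ground facts. One of its oldest tools is the least general generalisation, or lgg (Plotkin, 1970), which turns $t$ examples of size $n$ into one clause of size at most $n^t$. Restrictions such as $ij$-determinacy (Muggleton and Feng, 1992) and locality (Cohen, 1994) keep clauses manageable, and lead to positive results in the PAC model.

Robust, or agnostic, learning (Höffgen and Simon, 1992), (Kearns et al., 1994) does not assume that the target belongs to the hypothesis class. The learner must instead approach the error of the best hypothesis. Jappy et al. (1996) proved that programs of $k$ Horn clauses cannot be learnt in this sense if $RP\ne NP$, even when the clauses are determinate or local. Much stronger hardness results are now known for conjunctions (Feldman et al., 2012). In all these results a small optimal hypothesis exists and is hard to find.

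To carry the model over to ILP, Jappy et al. added a parameter to it: the learner may use time polynomial in the size $n_{opt}$ of the smallest optimal hypothesis. In their reduction $n_{opt}$ is linear in the example size $n$. The meaning of the model depends on how large it can be in general. This is the question we study.

The closest earlier work concerns the smallest clause, or conjunctive query, consistent with a sample of total size $S$. Deciding whether one exists is coNEXPTIME-complete (Willard, 2010), (ten Cate and Dalmau, 2015). The lgg gives the upper bound $2^{O(S)}$. Lower bounds of the form $2^{S^{\Omega(1)}}$ for a fixed vocabulary appear in (ten Cate et al., 2023, Theorem 3.25) and (ten Cate et al., 2024, Theorem 3.2). The usual construction, with cycles of distinct prime lengths, yields $\exp(\Theta(\sqrt{S\ln S}))$, and only $e^{O(n)}$ in terms of the example size. Ten Cate et al. (2023) also give a doubly exponential bound when the hypothesis is required to be a tree, a restriction we do not make. Barceló et al. (2021) study conjunctive queries used as the features of a classifier. We know of no earlier determination of the growth rate, either in $n$ or in $S$.

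Our main theorem shows that Plotkin's bound $n^t$ is right up to a constant factor in the base. This holds simultaneously for all subsets of one family of $n^{(r-1-\eta)n}$ examples, where $r$ is the maximum arity and $\eta>0$ is arbitrary. Up to renaming there are only $n^{(r-1+o(1))n}$ examples of size $n$ altogether. We therefore obtain both growth rates, with their leading constants.

The proof borrows three ideas. Counters driven by encoded letters are used to force long words in automata theory, for instance by Martyugin (2008). Our negative example comes from tree duality (Feder and Vardi, 1998). Replacing predicates by oriented paths is standard in the theory of graph homomorphisms (Hell and Nešetřil, 2004). We add a counter that remains long on every subset of the examples. We also add a comparison device that uses almost every literal of an example to store that example's rank in the family.

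Section 2 gives the definitions and two known lemmas. Section 3 proves the main theorem. Section 4 derives its consequences for robust learning, for consistent clauses, and for local and determinate clauses. Section 5 discusses their scope.

## 2 FORMAL PRELIMINARIES

### 2.1 Learning Horn Clauses

We fix a finite vocabulary $\mathcal V$ of background predicates, of maximum arity $r\ge2$, and a predicate $R\in\mathcal V$ of arity $r$. The target predicate $q$ is unary and is not in $\mathcal V$.

A *structure* is a finite set of function-free atoms, whose arguments are its *elements*. A structure $A$ *maps to* $A'$ if some function on elements, called a homomorphism, sends every atom of $A$ to an atom of $A'$. Connectedness of a structure refers to atoms sharing elements.

An *example* is a ground clause $q(o)\leftarrow A$, where $A$ is a structure over $\mathcal V$. Each example thus carries its own background facts, as in the reduction of Jappy et al. A *clause* is an expression $q(X)\leftarrow A$, with $A$ over $\mathcal V$, in which all terms are variables. It *covers* an example if it $\theta$-subsumes it, that is, if its body maps to the body of the example with $X$ sent to $o$.

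The *size* of a clause or example is its number of body literals. The class $k$-HORN contains the programs of at most $k$ clauses. A program covers an example if one of its clauses does, and its size is the sum of their sizes. Let $\mu(n)$ be the number of examples of size at most $n$, up to renaming of constants.

**Lemma 1**

*(a) $\mu(n)\le n^{(r-1)n}\,2^{O(n)}$.*

*(b) (Plotkin, 1970) Any $t\ge1$ examples, of sizes $n_1,\dots,n_t$, have an lgg of size at most $n_1\cdots n_t$. This is a clause which covers them all and is $\theta$-subsumed by every clause covering them all.*

**Proof** For (a), rename the constants into $\{0,\dots,rn\}$ with $o=0$. There are at most $U=|\mathcal V|(rn+1)^r$ possible facts, and so at most $(eU/n)^n$ sets of at most $n$ facts. For (b), take the direct product of the examples and read its elements as variables. □

The next lemma will supply our negative example. A *tree program* is a finite set of function-free rules, possibly recursive, over $R$ and some unary auxiliary predicates, one of which is $Goal$. All heads are auxiliary. In each rule, the incidence multigraph between the variables and the $R$-literals must be a tree, possibly a single variable. The program *accepts* a structure over $R$ if it derives $Goal(a)$ from it for some element $a$.

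**Lemma 2 (after (Feder and Vardi, 1998))** *For every tree program there is a structure $A_0$ such that a structure over $R$ maps to $A_0$ if and only if it is not accepted.*

**Proof** Root each rule at its head variable and introduce auxiliary predicates for its subtrees. We may then assume that each rule either has one variable and no $R$-literal, or has exactly one $R$-literal, whose arguments are distinct and include all the variables of the rule.

The elements of $A_0$ are the sets of auxiliary predicates which omit $Goal$ and are closed under the rules of the first kind. Put $R(T_1,\dots,T_r)$ in $A_0$ if every rule of the second kind is satisfied when, for each $i$, its $i$-th argument has exactly the predicates in $T_i$.

If $A$ is not accepted, sending each element to the set of predicates derived for it is a homomorphism to $A_0$. Conversely, let $\varphi$ be a homomorphism from $A$ to $A_0$. By induction on derivations, every predicate derived for $a$ lies in $\varphi(a)$. Hence $Goal$ is never derived. □

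### 2.2 Robust Learning

A target $c$ is an arbitrary set of examples. Given a distribution $D$ on examples of size at most $n$, the error of a hypothesis $h$ is $P_D(h\ne c)$.

**Definition 1 (Optimal size)** *Let $opt$ be the least error of a program in $k$-HORN, and $n_{opt}$ the least size of a program attaining it. A program is $\epsilon$-optimal if its error is at most $opt+\epsilon$. We write $N_k(n)$ for the maximum of $n_{opt}$ over all targets and all distributions on examples of size at most $n$.*

These quantities are well defined, because a clause cannot distinguish an example from a renaming of it, and $\mu(n)$ is finite.

**Definition 2 (Robust learnability (Jappy et al., 1996))** *The class $k$-HORN allows robust learning if some algorithm, for every $c$, $D$, $\epsilon$ and $\delta$, draws labelled examples from $D$ and returns an $\epsilon$-optimal program with probability at least $1-\delta$. Its sample size and running time must be polynomial in $1/\epsilon$, $1/\delta$, $n$ and $n_{opt}$.*

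The original definition does not say whether the learner is told $n_{opt}$. Section 4.3 shows that this matters.

## 3 A SIZE BOUND FOR FUNCTION-FREE NON RECURSIVE HORN CLAUSES

**Theorem 1** *For every $\eta>0$ there are a constant $\gamma>0$ and an example $e^-$ with the following property. For all large $n$, there are an integer $B\ge\gamma n$ and a family $(e_x)_{x\in W}$ of $M\ge n^{(r-1-\eta)n}$ examples of size at most $n$, whose bodies use only $R$, such that:*

*(a) every clause covering $e^-$ covers every $e_x$;*

*(b) for every nonempty $I\subseteq W$, some clause $C_I$ does not cover $e^-$, and covers $e_x$ exactly when $x\in I$;*

*(c) if a clause covers $t\ge1$ of the $e_x$ and does not cover $e^-$, then its body contains a connected set of at least $B^t$ literals, none of which contains the head variable.*

**Proof** Each $e_x$ will hold one digit of a counter in base $B$, and $x$ will give the rank of that digit. We first build the counter with many predicates, then express them all with $R$, and finally define the examples. Let $w\ge1$ be a constant to be chosen at the end, let $K=(r-1)w^2$, and let $B\ge2$.

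**The counter.** A *code word* is a finite sequence of non-negative integers which contains exactly $K$ zeros and ends with a zero. No code word is a proper prefix of another. Code words are therefore totally ordered by comparing their entries at the first position where they differ.

Let $\pi_1,\dots,\pi_K$ be permutations of $\{0,\dots,B-1\}$, each consisting of a single cycle. They determine, and are determined by, the code word
$$x=\big(\pi_1(0),\pi_1^2(0),\dots,\pi_1^B(0),\ \dots,\ \pi_K(0),\pi_K^2(0),\dots,\pi_K^B(0)\big).$$
Let $W$ be the set of these words, so that $M=|W|=((B-1)!)^K$.

A *labelled graph* is a structure over the binary predicates $f_1,\dots,f_K$, $cmp$, $back$, $dec$, $out$, $step$ and the unary predicates $begin$, $zero$, $first$, $last$. For $x\in W$, the labelled graph $G_x$ has $5B+2$ vertices:

- $v$ and $v'$, for $0\le v<B$;
- two vertices $big$ and $any$;
- the *counter vertices* $(i,\tau)$, for $0\le i<B$ and $\tau\in\{inc,keep,reset\}$.

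Its facts are the following, for all $v$, $j$, $i$ and $\tau$:

- $f_j(v,\pi_j(v))$, $cmp(v,v)$, $cmp(v,v')$, $back(v,v)$ and $back(v',big)$;
- $zero(0)$ and, for $v\ge1$, $dec(v,v-1)$, $dec(v',(v-1)')$ and $zero(v')$;
- at each of $big$ and $any$, the predicate $zero$ and a loop for each of $f_j$, $cmp$, $back$, $dec$;
- $begin(0)$ and $begin(any)$;
- $out(0,(i,inc))$, $out(big,(i,keep))$ and $out(any,(i,reset))$;
- $step((i,\tau),(i+1,inc))$ for $i<B-1$, $step((i,\tau),(i,keep))$, and $step((B-1,\tau),(0,reset))$;
- $first((0,reset))$ and $last((B-1,\tau))$.

We use three notions, defined in any labelled graph. All three are preserved by homomorphisms.

A vertex *shows* the integer $m$ if a $dec$-walk of length $m$ leads from it to a vertex satisfying $zero$.

A vertex $u$ *carries* the code word $y=(y_1,\dots,y_\ell)$ if there are vertices $a_0$ and $b_i,d_i,a_i$ ($1\le i\le\ell$) such that
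$$begin(a_0),\quad f_{j(i)}(a_{i-1},b_i),\quad cmp(b_i,d_i),\quad back(d_i,a_i),\quad out(a_\ell,u),$$
and $d_i$ shows $y_i$ for every $i$. Here $j(i)$ is one plus the number of zeros among $y_1,\dots,y_{i-1}$.

A *run* is a $step$-walk $u_0,\dots,u_m$ with $first(u_0)$ and $last(u_m)$, in which each of $u_1,\dots,u_m$ carries some code word.

**(P1.1)** *In $G_x$, the vertex $(i,inc)$ carries $y$ if and only if $y=x$. The vertex $(i,keep)$ carries $y$ if and only if $y<x$. The vertex $(i,reset)$ carries every code word.*

The vertex $v$ shows only $v$, the vertex $v'$ shows exactly the integers below $v$, and $big$ and $any$ show every integer. A walk with $a_0=any$ stays at $any$ and can read any code word. This proves the last claim.

Now let $a_0=0$, and suppose that $d_1,\dots,d_{i-1}$ are unprimed integers. By induction, $y$ and $x$ agree before position $i$, and $b_i=x_i$. There are two choices for $d_i$. The choice $d_i=x_i$ is possible exactly when $y_i=x_i$, and gives $a_i=x_i$. The choice $d_i=x_i'$ is possible exactly when $y_i<x_i$. It leads to $big$, where the walk remains and can read any continuation. So the walk can end with $a_\ell=0$ exactly when $y=x$, and with $a_\ell=big$ exactly when $y<x$.

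**(P1.2)** *If a labelled graph maps to $G_x$ for $t\ge1$ different words $x$, each of its runs has at least $B^t$ distinct vertices.*

Let the words be $x^0<\dots<x^{t-1}$, and fix a homomorphism to each $G_{x^p}$. A vertex $u$ of the run is sent to a counter vertex of $G_{x^p}$. Call its first component the $p$-th digit of $u$. Let $val(u)$ be the integer with these digits in base $B$, digit $p$ having weight $B^p$. Then $val(u_0)=0$ and $val(u_m)=B^t-1$.

Consider a step of the run into a vertex carrying $y$. Each digit is incremented, kept, or reset from $B-1$ to $0$. By (P1.1), digit $p$ can be incremented only if $x^p=y$, and kept only if $x^p>y$. If no digit is incremented, $val$ does not increase. If digit $p$ is incremented, all lower digits are reset and no higher digit increases, so $val$ increases by at most $B^p-(B^p-1)=1$. Hence $val$ takes every value from $0$ to $B^t-1$ along the run.

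**(P1.3)** *For every nonempty $I\subseteq W$ there is a connected labelled graph $H_I$ which has a run, and which maps to $G_x$ exactly when $x\in I$.*

Write $I=\{x^0<\dots<x^{t-1}\}$. Take a $step$-path $u_0,\dots,u_m$ with $m=B^t-1$, and add $first(u_0)$ and $last(u_m)$. For $1\le i\le m$, let $p(i)$ be the position of the lowest nonzero digit of $i$ in base $B$. Attach to $u_i$, on fresh vertices, the paths witnessing that it carries $x^{p(i)}$.

To map $H_I$ to $G_{x^p}$, send $u_0$ to $(0,reset)$. Send $u_i$ to the counter vertex whose first component is the $p$-th digit of $i$, and whose second component is $inc$, $keep$ or $reset$ according as $p=p(i)$, $p>p(i)$ or $p<p(i)$. This preserves $step$, $first$ and $last$, and extends to the attached paths by (P1.1). If $x\notin I$, (P1.1) shows that no $u_i$ can be sent to an $inc$ vertex of $G_x$. The digit then stays at $0$, so $u_m$ cannot be sent to a vertex satisfying $last$.

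**Using one predicate.** Let $\Lambda=\{1,\dots,w\}\cup\{cmp,back,dec,out,step\}$. We give each binary predicate a triple $(\alpha,\beta,p)$. The $K$ predicates $f_j$ receive the $K$ triples in $\{1,\dots,w\}^2\times\{2,\dots,r\}$. Each other binary predicate $\lambda$ receives $(\lambda,\lambda,2)$.

Write $a\to b$ for the fact $R(a,b,\dots,b)$. For each vertex $u$ of $G_x$, the structure $P_x$ has elements $u$, $\hat u$, and $u^\alpha,u_\alpha$ for $\alpha\in\Lambda$. We say that $u^\alpha$ has the colour "exit $\alpha$", that $u_\alpha$ has the colour "entry $\alpha$", and that $\hat u$ has the colour "hub". The colours of $u$ are the unary predicates it satisfies in $G_x$. Number the colours $1,\dots,\Gamma$, let $Q=3\Gamma+3$, and add elements $z_0,\dots,z_Q$. The facts of $P_x$ are:

1. $u\to u^\alpha$, $u\to\hat u$ and $\hat u\to u_\alpha$, for all $u$ and $\alpha$;
2. $u^\lambda\to v_\lambda$, for each binary fact $\lambda(u,v)$ of $G_x$ whose predicate is not an $f_j$;
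3. $R\big(u^\alpha,(v_2)_\beta,\dots,(v_r)_\beta\big)$, for $u\in\{0,\dots,B-1,big,any\}$ and $\alpha,\beta\in\{1,\dots,w\}$, where $v_p$ is the unique successor of $u$ under the $f_j$ with triple $(\alpha,\beta,p)$;
4. the path $z_Q\to\dots\to z_0$, and $a\to z_{3\chi-1}$ whenever $a$ has colour $\chi$.

There are $w^2(B+2)$ facts of the third kind. The number of other facts and the number of elements are both $O(wB)$, with an absolute implied constant.

An *arc* is the pair formed by the first two arguments of a fact. In formulas, $X\Rightarrow Y$ stands for $R(X,Y,Z_3,\dots,Z_r)$ with fresh variables $Z_i$. Variables other than the arguments of a formula are existential. Let $col_\chi(X)$ state that a walk of $3\chi$ arcs leads from $X$ to some $Z$, and that a walk of $Q$ arcs also ends at $Z$.

We define each unary predicate $\sigma(X)$ by
$$col_\sigma(X),\quad X\Rightarrow Z,\quad col_{\rm hub}(Z).$$
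We define each binary predicate $\lambda(X,Y)$, with triple $(\alpha,\beta,p)$, by
$$X\Rightarrow V_1,\quad col_{{\rm exit}\,\alpha}(V_1),\quad R(V_1,\dots,V_r),\quad col_{{\rm entry}\,\beta}(V_p),\quad Z\Rightarrow V_p,\quad col_{\rm hub}(Z),\quad Y\Rightarrow Z.$$
Written out in full, each definition is a tree of $R$-literals.

For a structure $A$ over $R$, let $A^*$ be the labelled graph which these formulas define in $A$. If $A$ maps to $A'$, then $A^*$ maps to $A'^*$. For a labelled graph $H$, let $H^\circ$ be the structure obtained by replacing each fact with a fresh copy of its definition. By construction, $H\subseteq(H^\circ)^*$, and $H^\circ$ maps to $A$ if and only if $H$ maps to $A^*$. If $H$ is connected, so is $H^\circ$.

**(P1.4)** *$P_x^*=G_x$.*

A walk avoiding the $z_i$ has at most two arcs. A walk starting outside the $z_i$ therefore has at most $2+1+(3\Gamma-1)<Q$ arcs. So only $z_0$ ends a walk of $Q$ arcs.

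Consider a walk to $z_0$ which starts outside the $z_i$. It uses $i\le2$ arcs to reach an element of some colour $\chi'$, and then $3\chi'$ more arcs. Its length is $3\chi$ only if $i=0$ and $\chi'=\chi$. Hence $col_\chi$ holds exactly at the elements of colour $\chi$ and at $z_{3\chi}$.

A fact with $z_{3\chi}$ in first position has $z_{3\chi-1}$ in all the others. A fact with $z_{3\chi}$ in a later position has $z_{3\chi+1}$ in first position. Neither of these two elements satisfies any $col$ formula. So, in the two definitions above, a variable tested by a $col$ formula cannot be bound to any $z_i$, and the tests are exact. This settles the unary predicates.

For a binary predicate we get $V_1=u^\alpha$ and $V_p=v_\beta$ for some vertices $u,v$. The only hub with an arc to $v_\beta$ is $\hat v$. The only arcs into $u^\alpha$ and $\hat v$ come from $u$ and $v$ respectively. Thus $X=u$ and $Y=v$. By items 2 and 3, a fact with $u^\alpha$ in position $1$ and $v_\beta$ in position $p$ exists exactly when $\lambda(u,v)$ is in $G_x$.

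**(P1.5)** *There is a nonempty structure $A_0$, depending only on $w$ and $r$, such that a structure $A$ over $R$ maps to $A_0$ if and only if $A^*$ has no run.*

Consider the following rules, where $1\le j\le K$:
$$\begin{aligned}
Num(X)&\leftarrow zero(X)\\
Num(X)&\leftarrow dec(X,Y),Num(Y)\\
S_1(X)&\leftarrow begin(X)\\
S_j(X_3)&\leftarrow S_j(X_0),f_j(X_0,X_1),cmp(X_1,X_2),dec(X_2,Y),Num(Y),back(X_2,X_3)\\
S_{j+1}(X_3)&\leftarrow S_j(X_0),f_j(X_0,X_1),cmp(X_1,X_2),zero(X_2),back(X_2,X_3)\\
Run(X)&\leftarrow first(X)\\
Run(Y)&\leftarrow Run(X),step(X,Y),S_{K+1}(Z),out(Z,Y)\\
Goal(X)&\leftarrow Run(X),last(X).
\end{aligned}$$
The fourth rule reads a positive entry of a code word and the fifth reads a zero. So $Goal$ is derived exactly when there is a run. Replacing the labelled graph predicates by their definitions gives a tree program, to which we apply Lemma 2. The resulting $A_0$ is nonempty: if $A$ is a single fact with distinct arguments, then $A^*$ is empty, so $A$ maps to $A_0$.

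**The examples.** Take $A_0$ and $P_x$ disjoint, let $o$ be a new constant, and put
$$E=A_0\cup\{R(o,a_2,\dots,a_r): a_2,\dots,a_r\text{ elements of }A_0\}.$$
The examples are
$$e^-=q(o)\leftarrow E,\qquad e_x=q(o)\leftarrow E\cup P_x\cup\{o\to a: a\text{ an element of }P_x\}.$$
In their bodies, $o$ occurs only in first position. Claim (a) holds because the body of $e_x$ contains $E$.

For (b), let $C_I$ have head $q(X)$, and a body consisting of $H_I^\circ$ together with $R(X,a,\dots,a)$ for every element $a$ of $H_I^\circ$. If $x\in I$, then $H_I^\circ$ maps to $P_x$ by (P1.3) and (P1.4), so $C_I$ covers $e_x$.

Conversely, no element of $H_I^\circ$ can be sent to $o$, since each occurs in a second position. Moreover $H_I^\circ$ is connected, and does not map to $A_0$ by (P1.5). So $C_I$ does not cover $e^-$. If it covers $e_x$, then $H_I^\circ$ maps to $P_x$, so $H_I$ maps to $G_x$ and $x\in I$.

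For (c), let $C$ cover $t\ge1$ of the $e_x$ but not $e^-$. Its body uses only $R$. Call a variable a *source* if it occurs in body literals in no position but the first. The head variable is a source, since it is sent to $o$. Let $A$ be the set of body literals containing no source.

Suppose that $A$ mapped to $A_0$. Send the sources to $o$, and any variables still unassigned to an arbitrary element of $A_0$. This maps the body of $C$ to $E$, so $C$ would cover $e^-$. Hence some connected component $A_1$ of $A$ does not map to $A_0$. By (P1.5), $A_1^*$ has a run.

Whenever $C$ covers $e_x$, no variable of $A_1$ is sent to $o$. Being connected, $A_1$ is sent into $A_0$ or into $P_x$, and so into $P_x$. Thus $A_1^*$ maps to $G_x$ for $t$ words $x$. By (P1.2), its run has at least $B^t$ distinct vertices. By the form of our definitions, each of them is the first argument of a literal of $A_1$. So $A_1$ has at least $B^t$ literals.

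It remains to choose the parameters. The size of $e_x$ is at most $(w^2+\kappa w)B+\kappa'$, where $\kappa$ is an absolute constant and $\kappa'$ depends only on $w$ and $r$. Take $B=\lfloor(n-\kappa')/(w^2+\kappa w)\rfloor$, which is at least $\gamma n$ for a suitable $\gamma>0$ and all large $n$. Then
$$\ln M=K\ln((B-1)!)=(1-o(1))\,\frac{(r-1)w}{w+\kappa}\,n\ln n .$$
Any $w$ with $(r-1)w/(w+\kappa)>r-1-\eta$ completes the proof. □

## 4 CONSEQUENCES ON ROBUST LEARNING AND ON RESTRICTED ILP CLASSES

### 4.1 Optimal and nearly optimal programs

We begin with a tradeoff between size and error. It applies to $k$-HORN, and also to decision trees, weighted votes, or any other classifier which uses clauses as Boolean features.

**Theorem 2** *In the setting of Theorem 1, let the target consist of the $e_x$. Give probability $1/2$ to $e^-$ and $1/(2M)$ to each $e_x$. Then a single clause has error zero. Every Boolean function of $k$ clauses, each of size at most $s$ (where $s\ge1$), has error at least*
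$$\frac12-\frac{k\log_B s}{2M}.$$

**Proof** The clause $C_W$ has error zero. By (a), a clause covering $e^-$ has the same value on all these examples. By (c), any other clause of size at most $s$ covers at most $\log_B s$ of the $e_x$. So a function $h$ of $k$ such clauses satisfies $h(e_x)=h(e^-)$ for all but $k\log_B s$ words $x$. If $h$ accepts $e^-$, its error is at least $1/2$. Otherwise it rejects at least $M-k\log_B s$ positive examples. □

**Theorem 3** *For every constant $k\ge1$, and more generally for $k\le n^{o(n)}$,*
$$N_k(n)=\exp\big(n^{(r-1+o(1))n}\big).$$
*The lower bound also holds for the smallest $\epsilon$-optimal program, even when $\epsilon=1/2-n^{-o(n)}$.*

**Proof** Take an optimal program and drop the clauses covering no example of size at most $n$. Replace each other clause by the lgg of the examples of size at most $n$ which it covers, taking one from each renaming class. By Lemma 1(b), the program behaves as before on examples of size at most $n$. Its size is now at most $k\,n^{\mu(n)}$, and Lemma 1(a) gives the upper bound.

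In Theorem 2 we have $opt=0$, and a program of error at most $1/2-\rho$ has a clause of size at least $B^{2\rho M/k}$. As $\eta$ is arbitrary, both lower bounds follow. □

**Remark** The whole tradeoff of Theorem 2 is nearly tight. Suppose the two classes are equally likely and some clause has error zero, and let $kt\le\mu(n)$. Split the $kt$ most probable positive examples, up to renaming, into $k$ groups of at most $t$, and take the lgg of each group. This gives at most $k$ clauses of size at most $n^t$, with error at most $1/2-kt/(2\mu(n))$.

When the target belongs to $k$-HORN, $n_{opt}$ is at most the size of the target. Taking $k'=k+1$ in the next theorem shows that one extra clause in the target removes this protection.

**Theorem 4** *For all $k'>k\ge1$ and $\eta>0$, there is a fixed target program of $k'$ clauses with the following property. For all large $n$, there is a distribution on examples of size at most $n$ under which a single clause has error zero, while every program in $k$-HORN of size at most $\exp(n^{(r-1-\eta)n})$ has error at least $(1-k/k')/2$.*

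**Proof** Repeat the construction of Theorem 1, for $\eta/2$, with new binary predicates $tag_1,\dots,tag_{k'}$. They are added to $\Lambda$ and encoded in the same way as $step$. The constant $\kappa$ now depends on $k'$, but still not on $w$. Add the rules $Goal(X)\leftarrow tag_i(X,Y)$. Then $A$ maps to $A_0$ if and only if $A^*$ has neither a run nor a tag fact. Let $e_{x,i}$ be the example built from $G_x\cup\{tag_i(any,any)\}$. Give probability $1/2$ to $e^-$, and spread the rest uniformly over the $e_{x,i}$.

The $i$-th clause of the target is built like $C_I$, but from the labelled graph with the single fact $tag_i(U,V)$. It does not depend on $n$. By the proof of (b), it covers every $e_{x,i}$ with this index $i$, and does not cover $e^-$. So the target labels all the $e_{x,i}$ positive and $e^-$ negative. The clause $C_W$ does the same.

Now let $C$ be a clause of size at most $B^{M/k'}$ which covers some positive example but not $e^-$. The proof of (c) gives a set $A_1$ of its literals such that $A_1^*$ maps to the labelled graph of every covered example, and has a tag fact or a run. If it has a tag fact, all covered examples have the same index $i$. If it has a run, they involve at most $M/k'$ words $x$, by (P1.2). In both cases $C$ covers at most a fraction $1/k'$ of the positive examples.

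A program of $k$ clauses of size at most $B^{M/k'}$ therefore either covers $e^-$, or misses at least a fraction $1-k/k'$ of the positive examples. Finally, $B^{M/k'}\ge\exp(n^{(r-1-\eta)n})$ for large $n$. □

### 4.2 Consistent clauses

Consider the labelled samples of total size at most $S$ with which some clause is consistent. Let $F(S)$ be the maximum, over these samples, of the size of the smallest consistent clause.

**Theorem 5**
$$\ln F(S)=(r-1+o(1))\,\frac{S\,(\ln\ln S)^2}{\ln S}.$$

**Proof** Fix $0<\eta<1$. We start with the upper bound. If there is no positive example, the clause whose body contains $P(X,\dots,X)$ for every $P\in\mathcal V$ is consistent, since every clause $\theta$-subsumes it. Otherwise the lgg of the positive examples is consistent. We may assume that these examples have nonzero sizes $n_1,\dots,n_t$, and that none is a renaming of another. Put
$$\nu=\left\lfloor\frac{(1-\eta)\ln S}{(r-1)\ln\ln S}\right\rfloor .$$
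By Lemma 1(a), at most $\mu(\nu)\le S^{1-\eta+o(1)}$ of the $n_i$ are at most $\nu$. Each of the others satisfies $\ln n_i\le n_i(\ln\nu)/\nu$, once $\nu\ge3$. The logarithm of the size of the lgg is thus at most
$$\sum_i\ln n_i\le\mu(\nu)\ln\nu+S\,\frac{\ln\nu}{\nu}=\Big(\frac{r-1}{1-\eta}+o(1)\Big)\frac{S(\ln\ln S)^2}{\ln S}.$$

For the lower bound, apply Theorem 1 with
$$n=\left\lceil\frac{(1+\eta)\ln S}{(r-1-\eta)\ln\ln S}\right\rceil .$$
Then $M\ge S$ for large $S$. Take $e^-$ as the negative example, and $t=\lfloor S/n\rfloor-1$ of the $e_x$ as positive examples. This sample has total size at most $S$, and has a consistent clause by (b). By (c),
$$\ln F(S)\ge t\ln(\gamma n)=\Big(\frac{r-1-\eta}{1+\eta}-o(1)\Big)\frac{S(\ln\ln S)^2}{\ln S}.$$
Letting $\eta$ tend to $0$ proves the theorem. □

### 4.3 Learning without a size bound

A PAC learner can do without a bound on the size of the target, by doubling a guess and testing its hypothesis (Haussler et al., 1991). A robust learner cannot, because it does not know what error to aim for. The proof combines Theorem 1(b) with a standard birthday argument.

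**Theorem 6** *Fix $k\ge1$ and $\eta>0$, and let $n$ be large. Let $L$ be an algorithm which is given $n$ and the example oracle, but no bound on $n_{opt}$. Suppose that, for every target and every distribution on examples of size at most $n$, it returns a $1/4$-optimal program of $k$-HORN with probability at least $3/4$. Then there are a target and a distribution with $n_{opt}=0$ on which, with probability at least $1/2$, $L$ does not halt within $n^{((r-1)/2-\eta)n}$ draws.*

**Proof** Apply Theorem 1 with size $n-1$. Obtain $e'_x$ from $e_x$ by adding one fact $o'\to a$, where $o'$ is a new constant and $a$ is an element of $P_x$. Sending $o'$ to $o$ shows that every clause covers both of $e_x,e'_x$ or neither. Let the $e_x$ be positive and the $e'_x$ negative.

Let $D_0$ be uniform on all $2M$ examples. Every program has error $1/2$ under $D_0$, so the empty program is optimal and $n_{opt}=0$. For $I\subseteq W$, let $D_I$ be uniform on $\{e_x:x\in I\}\cup\{e'_x:x\notin I\}$. Under $D_I$ we have $opt=0$, by (b) or, if $I$ is empty, by the empty program.

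Let $T=\lfloor\sqrt M/4\rfloor$, which exceeds the stated bound for large $n$. Suppose that under $D_0$, $L$ halts within $T$ draws with probability greater than $1/2$. Choose $I$ uniformly at random. The first $T$ draws from $D_0$ and from $D_I$ can be coupled so that they agree unless some word $x$ is drawn twice. This has probability at most $T^2/(2M)\le1/32$. So under $D_I$, $L$ halts within $T$ draws with probability at least $15/32$.

Condition on such an execution. For the words $x$ not drawn, of which there are at least $M-T$, the events $x\in I$ are still independent and have probability $1/2$. The output program treats $e_x$ and $e'_x$ alike, so it errs on each of these words independently with probability $1/2$. Its error therefore exceeds $1/4$ with probability $1-o(1)$. Hence, for some $I$, $L$ fails with probability at least $15/32-o(1)>1/4$, a contradiction. □

**Remark** If the learner is not told $n_{opt}$, Theorem 6 shows that $k$-HORN does not allow robust learning, whether or not $RP=NP$. If it is told $n_{opt}$, the assumption $RP\ne NP$ of Jappy et al. cannot be removed, for standard reasons. Minimising the error on a polynomial sample, over programs of size at most $n_{opt}$, is then a robust learner. This minimisation lies in the polynomial hierarchy, which collapses to $BPP$ if $RP=NP$ (Zachos, 1988).

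### 4.4 Local and determinate clauses

The locality of a clause (Cohen, 1994) is the size of its largest set of literals connected through variables which do not occur in the head. Theorem 1(c) bounds this quantity from below. So Theorem 2 remains true with "locality at most $s$" in place of "size at most $s$", however many literals the clauses have.

Every variable of $C_I$ shares a literal with the head variable, so these clauses have depth 1. Bounding the depth alone therefore does not reduce the growth rate of Theorem 3. A clause is determinate if, reading its body from left to right on any of the examples, the binding of each new variable is fixed by the earlier bindings. We show that determinacy alone also leaves $n_{opt}$ doubly exponential.

**Theorem 7** *Over two binary predicates and one unary predicate, for every $\ell\ge1$ there are $2^\ell$ positive examples of size $O(\ell)$ and one negative example of size 7 with the following properties. A determinate clause is consistent with all of them. Every clause covering $t\ge1$ positive examples but not the negative one has size at least $2^t$.*

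**Proof** For $x\in\{0,1\}^\ell$, build a deterministic automaton which stores one digit, initially $0$, and reads blocks $y$ of $\ell$ bits, comparing each lexicographically with $x$. It keeps its digit if $y<x$, changes it from $0$ to $1$ if $y=x$, and changes it from $1$ to $0$ if $y>x$. If the required change is impossible, it enters a dead state. It accepts at the end of a block if its digit is $1$. It needs at most $6\ell+1$ states.

The positive example for $x$ lists the transitions of this automaton, using predicates $g_0$ and $g_1$, and marks the accepting state with $last$. Its head constant is the initial state. The negative example has head $q(o)$, and the facts $last(a)$ and $g_i(o,o),g_i(a,a),g_i(a,o)$ for $i=0,1$.

List the words of $\{0,1\}^\ell$ as $x^0<x^1<\dots$, and form the sequence of blocks $x^{p(1)},x^{p(2)},\dots$ of (P1.3) with $B=2$. All the automata accept it. Consider the clause which spells this word along a path from the head variable, and ends with $last$. It is determinate, covers every positive example, and does not cover the negative one.

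Now let $C$ cover $t\ge1$ positive examples but not the negative one. Its body has a directed path from the head variable to a variable satisfying $last$. Otherwise we could cover the negative example by sending the reachable variables to $o$ and the others to $a$. A shortest such path spells a word accepted by $t$ of the automata. By the counting argument of (P1.2) with $B=2$, this word has at least $2^t-1$ blocks. Together with the literal $last$, this gives at least $2^t$ literals. □

## 5 CONCLUDING REMARKS

We have determined how large the size parameter of robust learning can be for $k$-HORN over a fixed vocabulary. In the worst case, no program of a few clauses improves substantially on the lgg of almost all the examples of size $n$. Accepting an error close to $1/2$ does not change this, and neither does combining the clauses by other Boolean functions. Time polynomial in $n_{opt}$ can thus mean time doubly exponential in $n$, even for a target of constant size. A learner which is not told $n_{opt}$ cannot find out from a small sample whether it has that much time. It therefore seems preferable to give the learner a size bound, and to compare it only with the programs within that bound.

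Our bounds concern non recursive programs without invented predicates, and some such restriction is necessary. The fixed program of (P1.5), applied to the facts not containing $o$, separates every $e_x$ from $e^-$.

We leave two questions open. For determinate clauses, we have only placed the worst case of $\ln\ln n_{opt}$ between $\Omega(n)$ and $O(n\ln n)$. We also do not know the exact rate when an example is measured by its number of constants rather than by its number of facts.
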